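# The non-smooth chain rule is exact for generic shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke's sum and chain rules are only inclusions, so algorithms built on them may stop at points which are not critical. We show that for any finite composition of locally Lipschitz maps these rules are equalities at all points simultaneously, provided the argument of each non-smooth operation is shifted by its own constant vector and the shifts avoid a meagre set. The same holds for the limiting subdifferential. For Clarke's rules the bad shifts form a null set if the operations are Clarke regular up to sign, or if the composition is definable, but not in general. As an application we obtain a cutting plane oracle and a bundle method for compositions of lower $C^1$ functions with $C^1$ maps.

**Keywords.** Non-smooth optimization, Clarke Jacobian, chain rule, convex difference, cutting plane oracle.

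**AMS classification.** 49J52, 49J53, 90C26, 65K05.

## 1 Introduction

Algorithms for minimizing a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ aim at points $\bar x$ with

$$0\in\partial f(\bar x),\tag{1}$$

where $\partial f$ is the Clarke subdifferential. Usually $f$ is assembled from simpler functions, and its subgradients are computed with rules like

$$\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x).\tag{2}$$

The vector so computed need not be a subgradient. For $f(x)=(x+|x|)-|x|$ the right hand side of (2) at $0$ is $[-1,3]$, although $f(x)=x$. Noll [17, Remark 9] meets this obstacle when he extends his bundle method to convex differences. He takes the view that equality fails only in pathological cases, and otherwise settles for a notion of criticality weaker than (1).

We prove a precise version of this view for arbitrary finite compositions. Give each non-smooth operation a constant shift of its argument. This moves the kinks without smoothing them. Call the shifts *exact* if the chain rule then holds with equality at *every* point. Our results are the following.

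1. For arbitrary locally Lipschitz operations the inexact shifts form a meagre set. This holds for the Clarke Jacobian (Theorem 1) and for the limiting subdifferential (Theorem 3).
2. For Clarke's calculus the inexact shifts lie in countably many Lipschitz hypersurfaces if the operations are semiregular (Theorem 2). Convex, concave, lower $C^1$ and upper $C^1$ operations all qualify. Without such a hypothesis the inexact shifts may have positive measure.
3. For compositions of lower $C^1$ functions with $C^1$ maps we construct cutting planes from subgradients of the pieces. For almost every shift, and given a bounded level set, the resulting bundle method has only critical accumulation points (Theorem 4).

These results concern the shifted function. A prescribed shift, such as $0$, may be inexact.

Classical conditions for equality require regularity together with sign conditions [3, Section 2.3]. Bolte and Pauwels [2] show that for definable operations the chain rule gives the gradient at almost every point. This leaves out the kinks, to which algorithms typically converge. At kinks, exact formulas are known for special classes. Walther and Griewank [20] treat compositions of absolute values and smooth maps under a linear independence condition. Tian and So [19] characterize equality in (2) for differences of convex piecewise affine functions. Drusvyatskiy, Ioffe and Lewis [7] study critical points of semi-algebraic composite problems under generic shifts and tilts. Other authors modify the differentiation scheme [13] or the algorithm [12] in order to get true subgradients.

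Closest in spirit is the work of Lee, Park and Aiken [16] on networks with piecewise analytic activations, where automatic differentiation is correct when the biases are counted among the variables. Like them, we use that biases decouple the operations. Here, however, the shifts are frozen, and the operations need not be piecewise smooth or definable.

## 2 Composite functions and formal Jacobians

We write $\partial F(x)$ for the Clarke Jacobian of a locally Lipschitz map $F$, and identify Jacobians of real valued functions with gradients. Matrices carry the scalar product $\langle W,M\rangle=\operatorname{trace}(W^\top M)$. The support function of a set $C$ is $\sigma(C,W)=\sup_{M\in C}\langle W,M\rangle$.

**Definition 1.** *A composition scheme consists of locally Lipschitz maps $h_i:\mathbb R^{n_i}\to\mathbb R^{k_i}$, $i=0,\dots,N$, called the operations, and of $C^1$ maps $S_1,\dots,S_{N+1}$ of matching dimensions. Put $n=n_0$ and $q=n_1+\dots+n_N$. A shift $b=(b_1,\dots,b_N)\in\mathbb R^q$ defines a map $F_b$ on $\mathbb R^n$ by*

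$$v_0=x,\qquad v_i=S_i(u_0,\dots,u_{i-1})+b_i,\qquad u_i=h_i(v_i),\qquad F_b(x)=S_{N+1}(u_0,\dots,u_N).\tag{3}$$

We write $v(x,b)=(v_0,\dots,v_N)$. The first operation $h_0$ needs no shift. If $x$ is to enter the $S_i$ directly, one includes it among the components of $h_0$.

Given any $v=(v_0,\dots,v_N)$ and matrices $M=(M_0,\dots,M_N)$, put $u_i=h_i(v_i)$ and

$$J_0=M_0,\qquad J_i=M_i\sum_{j<i}D_jS_i(u)J_j,\qquad J(v,M)=\sum_{j\le N}D_jS_{N+1}(u)J_j,\tag{4}$$

where $D_j$ is the derivative with respect to $u_j$. This is the ordinary chain rule with $M_i$ in place of $Dh_i(v_i)$. The map $J$ is continuous, and it is affine in each $M_i$ separately.

**Definition 2.** *The formal Jacobian of $F_b$ at $x$ is the compact convex set*

$$\mathcal DF_b(x)=\operatorname{conv}\{J(v,M):M_i\in\partial h_i(v_i),\ i=0,\dots,N\},\qquad v=v(x,b).$$

*The shift $b$ is exact if $\partial F_b(x)=\mathcal DF_b(x)$ for every $x\in\mathbb R^n$. The set of inexact shifts is denoted by $E$.*

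**Remark 1.** The sum $f_a=f_1+f_2(\cdot+a)$ corresponds to $h_0(x)=(x,f_1(x))$ and $h_1=f_2$. Its formal Jacobian is $\partial f_1(x)+\partial f_2(x+a)$. For $F_b=h_1(h_0(\cdot)+b)$ the formal Jacobian is the convex hull of $\partial h_1(h_0(x)+b)\,\partial h_0(x)$.

## 3 Elements of the proof

### 3.1 Essential suprema

The map $\partial F$ is upper semicontinuous with compact convex values, and $DF(x)\in\partial F(x)$ wherever the derivative exists [3, Section 2.6]. We also use the following fact, see [3, Theorem 2.5.1] for functions and [8, 21] for maps. For any given null set, $\partial F(x)$ is the convex hull of the limits of $DF(x_j)$ along sequences $x_j\to x$ of points of differentiability outside that set.

For an open ball $U$ put

$$\Lambda(F,U,W)=\operatorname*{ess\,sup}_{y\in U}\,\langle W,DF(y)\rangle .$$

Let $\partial_eF(x)$ be the set of matrices $M$ such that $\{y:\|y-x\|<\eta,\ \|DF(y)-M\|<\eta\}$ has positive measure for every $\eta>0$.

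**Lemma 1.** *Let $F$ and $F_j$ be locally Lipschitz.*

*(a) $\sigma(\partial F(x),W)=\inf_{U\ni x}\Lambda(F,U,W)$.*

*(b) $\partial F(x)=\operatorname{conv}\partial_eF(x)$.*

*(c) If $F_j\to F$ locally uniformly, then $\Lambda(F,U,W)\le\liminf_j\Lambda(F_j,U,W)$.*

Proof: (a) Upper semicontinuity of $\partial F$ shows that the infimum is at most $\sigma(\partial F(x),W)$. For the converse, fix $U$ and compute $\partial F(x)$ avoiding the null set of those $y\in U$ where $\langle W,DF(y)\rangle>\Lambda(F,U,W)$.

(b) The graph of $\partial_eF$ is the support of the image of Lebesgue measure under $y\mapsto(y,DF(y))$. It is closed and contains $(y,DF(y))$ for almost all $y$. Avoiding the remaining $y$ gives $\partial F(x)\subset\operatorname{conv}\partial_eF(x)$. The other inclusion is clear.

(c) Let $\chi$ range over the non-negative smooth functions with integral $1$ and compact support in $U$. Integration by parts gives

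$$\Lambda(F,U,W)=\sup_\chi\int\chi\,\langle W,DF\rangle=\sup_\chi\Big(-\int F^\top W\,\nabla\chi\Big).$$

Each integral on the right is continuous under locally uniform convergence. □

The use of integration by parts for the support function of $\partial F$ goes back to Imbert [11].

### 3.2 Decoupling the operations

The shift can be recovered from $v$. Define $\beta=(\beta_1,\dots,\beta_N)$ by

$$\beta_i(v)=v_i-S_i\big(h_0(v_0),\dots,h_{i-1}(v_{i-1})\big).$$

Then $v\mapsto(v_0,\beta(v))$ is the inverse of $(x,b)\mapsto v(x,b)$, and both maps are locally Lipschitz. Each block of variables is translated by a function of the preceding blocks. By Fubini's theorem both maps therefore preserve Lebesgue measure. So does $\beta(v_0,\cdot)$ on $\mathbb R^q$ for each fixed $v_0$. We write $Dh(v)=(Dh_0(v_0),\dots,Dh_N(v_N))$.

**Lemma 2.** *For almost all $(x,b)$ we have $DF_b(x)=J(v,Dh(v))$ with $v=v(x,b)$. For fixed $U,W$ and almost all $v$ with $v_0\in U$,*

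$$\langle W,J(v,Dh(v))\rangle\le\Lambda(F_{\beta(v)},U,W).\tag{5}$$

Proof: By Rademacher's theorem $Dh(v)$ exists for almost all $v$, hence for almost all $(x,b)$. At such points the ordinary chain rule applies.

Among these points, consider the $(x,b)$ with $x\in U$ at which (5) fails. They form a measurable set, because the right hand side is lower semicontinuous in $b$ by Lemma 1(c). For each $b$ the section of this set is null, by the definition of $\Lambda$. Hence the set is null, and so is the corresponding set of $v$. □

### 3.3 The formal Jacobian as a limit

The formal Jacobian records exactly those derivatives which appear under small changes of the shift.

**Proposition 1.** *Let $U$ and $V$ range over the open balls containing $x$ and $b$, respectively. Then*

$$\sigma(\mathcal DF_b(x),W)=\inf_{U,V}\ \sup_{b'\in V}\Lambda(F_{b'},U,W).\tag{6}$$

*In particular $\partial F_b(x)\subset\mathcal DF_b(x)$.*

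Proof: i) Let $\alpha>\sigma(\mathcal DF_b(x),W)$. By continuity of $J$ and upper semicontinuity of the $\partial h_i$ there are $U,V$ such that $\sigma(\mathcal DF_{b'}(x'),W)\le\alpha$ for all $(x',b')\in U\times V$. The first part of Lemma 2 gives $\Lambda(F_{b'},U,W)\le\alpha$ for almost all $b'\in V$. By Lemma 1(c) this holds for all $b'\in V$.

ii) Let $\alpha<\sigma(\mathcal DF_b(x),W)$, let $U,V$ be given, and put $v=v(x,b)$. Since $J$ is affine in each $M_i$, Lemma 1(b) provides $M_i\in\partial_eh_i(v_i)$ with $\langle W,J(v,M)\rangle>\alpha$. For every $\eta>0$ the product set

$$A=\prod_{i=0}^N\{v_i':\|v_i'-v_i\|<\eta,\ \|Dh_i(v_i')-M_i\|<\eta\}$$

has positive measure. For small $\eta$, each $v'\in A$ satisfies $v_0'\in U$, $\beta(v')\in V$ and $\langle W,J(v',Dh(v'))\rangle>\alpha$. By (5), $\Lambda(F_{\beta(v')},U,W)>\alpha$ for almost all $v'\in A$. This proves (6).

The inclusion follows from (6) and Lemma 1(a). □

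## 4 Exactness for generic shifts

Call a triple $(U,W,\alpha)$ rational if $U$ has rational centre and radius, $W$ has rational entries, and $\alpha\in\mathbb Q$. Put

$$Z(U,W,\alpha)=\{b:\Lambda(F_b,U,W)\le\alpha\},$$

$$E(U,W,\alpha)=\{b\in Z(U,W,\alpha):\sigma(\mathcal DF_b(x),W)>\alpha\text{ for some }x\in U\}.$$

The sets $Z(U,W,\alpha)$ are closed by Lemma 1(c).

**Lemma 3.** *$E$ is contained in the union of the sets $E(U,W,\alpha)$ over all rational triples.*

Proof: Let $b\in E$. By Proposition 1 there is $x$ such that $\partial F_b(x)$ is a proper subset of $\mathcal DF_b(x)$. Both sets are compact and convex, so there are rational $W,\alpha$ with

$$\sigma(\partial F_b(x),W)<\alpha<\sigma(\mathcal DF_b(x),W).$$

By Lemma 1(a), a sufficiently small rational ball $U\ni x$ satisfies $\Lambda(F_b,U,W)\le\alpha$. □

**Theorem 1.** *For every composition scheme the set $E$ of inexact shifts is meagre. In other words, for all $b$ in a dense $G_\delta$ subset of $\mathbb R^q$,*

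$$\partial F_b(x)=\mathcal DF_b(x)\quad\text{for every }x\in\mathbb R^n .$$

Proof: Let $b\in E(U,W,\alpha)$. By (6), every neighbourhood of $b$ contains a point outside $Z=Z(U,W,\alpha)$. Hence $E(U,W,\alpha)$ lies in the boundary of the closed set $Z$, which is nowhere dense. Now apply Lemma 3. □

The last step is the argument behind generic continuity of semicontinuous maps [9].

**Corollary 1.** *Suppose all $h_i$ and $S_i$ are definable in one o-minimal structure on the real field, for instance semi-algebraic. Then $E$ is contained in a closed definable set of dimension less than $q$.*

Proof: By Carathéodory's theorem the relations $M\in\partial F_b(x)$ and $M\in\mathcal DF_b(x)$ are given by first-order formulas. So $E$ is definable. It has empty interior by Theorem 1. Therefore $E$ and its closure have dimension less than $q$, see [6]. □

## 5 Exactness for almost all shifts

A meagre set need not be null. To draw the shift at random outside the definable case we need a condition on the operations.

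**Definition 3.** *A locally Lipschitz map $h$ is semiregular if at every $v$ the one-sided directional derivative $H=h'(v;\cdot)$ exists and satisfies $\partial H(0)=\partial h(v)$.*

**Remark 2.** The term is borrowed from Birge and Qi [1]. A Clarke regular function is semiregular, because $H$ is then the support function of $\partial h(v)$. Unlike regularity, the property passes from $h$ to $-h$. It also passes from $h$ to $x\mapsto(x,h(x))$. Further examples are continuous piecewise affine maps and continuous piecewise $C^1$ functions of one variable.

By a Lipschitz hypersurface we mean the graph of a Lipschitz function over a hyperplane.

**Theorem 2.** *Suppose $h_1,\dots,h_N$ are semiregular.*

1. *For every locally Lipschitz $h_0$, the set $E$ has Lebesgue measure zero.*
2. *If $h_0$ is also semiregular, then $E$ is covered by countably many Lipschitz hypersurfaces.*

Proof: i) By Lemma 3 we may fix a rational triple. Write $Z=Z(U,W,\alpha)$. Let $b\in E(U,W,\alpha)$, choose $x\in U$ with $\sigma(\mathcal DF_b(x),W)>\alpha$, and put $v=v(x,b)$.

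For semiregular $h_i$ let $H_i=h_i'(v_i;\cdot)$. The maps

$$w\mapsto s^{-1}\big(h_i(v_i+sw)-h_i(v_i)\big)$$

converge pointwise to $H_i$ as $s\to0^+$. They are uniformly Lipschitz on bounded sets, so the convergence is locally uniform. By the divergence theorem, for any ball $B$ the mean of $Dh_i$ over $v_i+sB$ converges to the mean of $DH_i$ over $B$.

ii) For statement 1 we show that $b$ is not a density point of $Z$. By Lebesgue's density theorem this suffices.

By Lemma 1(a), $\partial h_i(v_i)=\partial H_i(0)$ lies in the closed convex hull of the means of $DH_i$ over balls. Since $J$ is affine in each $M_i$, we find $M_0\in\partial_eh_0(x)$, balls $B_1,\dots,B_N$ and $\eta>0$ such that

$$\langle W,J(v,M_0,\bar M_1,\dots,\bar M_N)\rangle>\alpha+2\eta,$$

where $\bar M_i$ is the mean of $DH_i$ over $B_i$. On $Q_s=\prod_{i\ge1}(v_i+sB_i)\subset\mathbb R^q$ consider

$$\psi(w)=\langle W,J(v,M_0,Dh_1(w_1),\dots,Dh_N(w_N))\rangle .$$

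The mean of $\psi$ over $Q_s$ is obtained by inserting the means of the $Dh_i$, again because $J$ is affine in each $M_i$. By i) it exceeds $\alpha+2\eta$ for small $s$. Moreover $\psi$ is bounded on $Q_s$, uniformly for small $s$. Hence there is $\kappa>0$ such that

$$A_s=\{w\in Q_s:\psi(w)>\alpha+\eta\}$$

has measure at least $\kappa s^q$ for all small $s$.

iii) Since $M_0\in\partial_eh_0(x)$, the points $x_s\in U$ with $\|x_s-x\|<s$ and $\|Dh_0(x_s)-M_0\|<s$ form a set of positive measure. By Fubini's theorem we can choose one of them such that (5) holds at $(x_s,w)$ for almost all $w$.

For small $s$, uniform continuity of $J$ on bounded sets shows that the left hand side of (5) exceeds $\alpha$ at all $(x_s,w)$ with $w\in A_s$. So $\beta(x_s,\cdot)$ maps almost all of $A_s$ into the complement of $Z$. This map preserves measure. As $\beta$ is locally Lipschitz and $\beta(v)=b$, it sends $A_s$ into a ball of radius $Cs$ around $b$, with $C$ independent of $s$. The complement of $Z$ thus has positive lower density at $b$, which proves statement 1.

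iv) Now let $h_0$ be semiregular too. Form the tangent scheme, whose operations are the $H_i$ and whose smooth maps are the linear maps $DS_i(u)$. Let $\Psi_c$ be the map it defines for the shift $c$. Induction over (3), using i), gives

$$s^{-1}\big(F_{b+sc}(x+sw)-F_b(x)\big)\to\Psi_c(w)\qquad(s\to0^+),\tag{7}$$

locally uniformly in $(w,c)$. Semiregularity gives $\mathcal D\Psi_0(0)=\mathcal DF_b(x)$.

Let $B$ be the open unit ball. Proposition 1, applied to the tangent scheme, yields $c$ with $\Lambda(\Psi_c,B,W)>\alpha$. These $c$ form an open set, so we take $c$ rational and non-zero.

The derivative of the left hand side of (7) with respect to $w$ is $DF_{b+sc}(x+sw)$. By (7) and Lemma 1(c) there is therefore a rational $\eta\in(0,\|c\|/2)$ such that

$$x+sB\subset U,\qquad\Lambda(F_{b+sc'},x+sB,W)>\alpha\qquad\text{for }0<s<\eta,\ \|c'-c\|<\eta .$$

Consequently

$$b+sc'\notin Z\qquad\text{for }0<s<\eta,\ \|c'-c\|<\eta.\tag{8}$$

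v) Fix rational $c,\eta$, and let $P$ be the set of $b\in Z$ satisfying (8). Suppose $b,b'\in P$ and $\|b-b'\|<\eta\|c\|/2$. Then neither $b'-b$ nor $b-b'$ belongs to the open cone $\{sc':s>0,\ \|c'-c\|<\eta\}$. So the component of $b'-b$ along $c$ is bounded by a constant times its component orthogonal to $c$.

Every piece of $P$ of small diameter is therefore a Lipschitz graph over a subset of $c^\perp$, and extends to a Lipschitz hypersurface. Countably many such pieces cover $P$. By iv), countably many sets $P$ cover $E(U,W,\alpha)$. □

**Corollary 2.** *Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be locally Lipschitz. The set of $a$ for which the statement*

$$\partial\big(f_1+f_2(\cdot+a)\big)(x)=\partial f_1(x)+\partial f_2(x+a)\quad\text{for every }x\in\mathbb R^n\tag{9}$$

*fails is meagre. It is null if one of $f_1,f_2$ is semiregular. It is covered by countably many Lipschitz hypersurfaces if both are.*

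Proof: Combine Theorems 1 and 2 with Remarks 1 and 2. The substitution $x\mapsto x-a$ exchanges the roles of $f_1$ and $f_2$. □

## 6 The limiting subdifferential

In this section $F_b=f_b$ is real valued. Recall that $p$ is a Fréchet subgradient of $f$ at $x$ if $f(y)\ge f(x)+p^\top(y-x)+{\rm o}(\|y-x\|)$. For locally Lipschitz $f$, the graph of the limiting subdifferential $\partial_\ell f$ is the closure of the set of such pairs $(x,p)$. Fermat's rule and the sum rule [18, 10.1, 10.9] give

$$x\text{ a local minimum of }f-p^\top(\cdot)+\epsilon\|\cdot-z\|\quad\Longrightarrow\quad\operatorname{dist}(p,\partial_\ell f(x))\le\epsilon.\tag{10}$$

With $v=v(x,b)$, let $\mathcal D_\ell f_b(x)$ be the set of vectors $\lambda_0$ obtained from the backward recursion

$$\lambda_{N+1}=1,\qquad\mu_i=\sum_{j>i}D_iS_j(u)^\top\lambda_j,\qquad\lambda_i\in\partial_\ell(\mu_i^\top h_i)(v_i),\qquad i=N,\dots,0.\tag{11}$$

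For locally Lipschitz $g$ and $F$, the set $\partial_\ell(g\circ F)(x)$ lies in the union of the sets $\partial_\ell(\mu^\top F)(x)$ over $\mu\in\partial_\ell g(F(x))$, see [18, Theorem 10.49]. Applying this to the steps of (3) gives $\partial_\ell f_b(x)\subset\mathcal D_\ell f_b(x)$.

**Theorem 3.** *For every real valued composition scheme and all $b$ outside a meagre set,*

$$\partial_\ell f_b(x)=\mathcal D_\ell f_b(x)\quad\text{for every }x\in\mathbb R^n.$$

*If the scheme is definable, the exceptional set has dimension less than $q$.*

Proof: i) For rational open balls $U,V\subset\mathbb R^n$, let $O(U,V)$ be the set of $b$ such that the graph of $\partial_\ell f_b$ meets $U\times V$. We show that this set is open.

Let $b\in O(U,V)$. Then $f_b$ has a Fréchet subgradient $p\in V$ at some $z\in U$. Choose $\epsilon>0$ such that the closed $\epsilon$-ball around $p$ lies in $V$. On a small closed ball in $U$ centred at $z$, the function $f_b-p^\top(\cdot)+\epsilon\|\cdot-z\|$ has $z$ as its only minimizer. For $b'$ near $b$, the corresponding function with $f_{b'}$ attains its minimum in the interior of that ball. By (10), $b'\in O(U,V)$.

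ii) Let $\lambda_0\in\mathcal D_\ell f_b(x)$, $x\in U$ and $\lambda_0\in V$. We show that $b$ lies in the closure of $O(U,V)$.

Take $\lambda_i,\mu_i$ from (11) and put $\mathcal L=\sum_{j=1}^{N+1}\lambda_j^\top S_j$. This is a $C^1$ function whose gradient at $u$ is $(\mu_0,\dots,\mu_N)$. Fix $\epsilon>0$. Arbitrarily close to $v_i$ there is a point $v_i'$ at which $\mu_i^\top h_i$ has a Fréchet subgradient within $\epsilon$ of $\lambda_i$. Put $x'=v_0'$ and $b'=\beta(v')$, so that $v'=v(x',b')$.

Let $v''=v(x'',b')$, and let $u',u''$ be the corresponding values of the operations. For $1\le j\le N$ we have $v_j''-v_j'=S_j(u'')-S_j(u')$. If $v'$ is close enough to $v$, then for all $x''$ near $x'$,

$$\begin{aligned}f_{b'}(x'')-f_{b'}(x')&=\mathcal L(u'')-\mathcal L(u')-\sum_{j=1}^N\lambda_j^\top(v_j''-v_j')\\&\ge\sum_{i=0}^N\mu_i^\top\big(h_i(v_i'')-h_i(v_i')\big)-\epsilon\|u''-u'\|-\sum_{j=1}^N\lambda_j^\top(v_j''-v_j')\\&\ge\lambda_0^\top(x''-x')-C\epsilon\|x''-x'\|.\end{aligned}$$

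Here $C$ depends only on local Lipschitz constants. By (10), $\operatorname{dist}(\lambda_0,\partial_\ell f_{b'}(x'))\le C\epsilon$. For small $\epsilon$ this gives points $b'\in O(U,V)$ arbitrarily close to $b$.

iii) By i) the boundaries of the sets $O(U,V)$ have a meagre union. Let $b$ lie outside this union, and let $\lambda_0\in\mathcal D_\ell f_b(x)$. By ii), $b\in O(U,V)$ whenever $x\in U$ and $\lambda_0\in V$. The graph of $\partial_\ell f_b$ is closed, so $\lambda_0\in\partial_\ell f_b(x)$. The definable case follows as in Corollary 1. □

## 7 Some examples

The first three examples mark the limits of the theory. Let $K\subset\mathbb R$ be compact, nowhere dense and of positive measure. Let $\omega\ge0$ be a $C^\infty$ function with bounded second derivative which vanishes exactly on $K$. Then $\omega'=0$ on $K$.

**Example 1. Semiregularity cannot be dropped.** On $\mathbb R^2$ let

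$$f_1(s,t)=\min\{\max\{t,0\},\omega(s)\},\qquad f_2(s,t)=f_1(t,s).$$

Take $s_0,t_0\in K$, $a=(-s_0,t_0)$ and $x=(s_0,0)$. Then $\partial f_1(x)=\{0\}\times[0,1]$ and $\partial f_2(x+a)=[0,1]\times\{0\}$. The right hand side of (9) is the unit square.

Near $x$, the gradient of $f_1+f_2(\cdot+a)$ is almost everywhere within ${\rm o}(1)$ of a corner of this square. The corner $(1,1)$ requires both

$$0<t<\omega(s)\qquad\text{and}\qquad0<s-s_0<\omega(t+t_0).$$

But $\omega(s)\le|s-s_0|$ and $\omega(t+t_0)\le|t|$ near $x$, so this would give $t<s-s_0<t$. Hence the left hand side of (9) lies in the triangle spanned by the other three corners. Thus (9) fails on $(-K)\times K$, a set of positive measure, although $f_1$ and $f_2$ are piecewise $C^\infty$.

**Example 2. Theorem 2 has no analogue for $\partial_\ell$.** Let $h(s,t)=|s|$ and $g(s,t)=\max\{|t|,\omega(s)\}+Cs^2$, with $C$ so large that $g$ is convex. Consider $h(\cdot+a)-g$ at $(s_0,0)$, where $s_0=-a_1\in K$.

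The term $Cs^2$ translates both sets in Theorem 3 by the same vector, so we may omit it. This leaves $|s-s_0|-\max\{|t|,\omega(s)\}$. Both summands have $0$ as a limiting subgradient, the second because of the regions $|t|<\omega(s)$. So $0$ belongs to the formal set.

However, nearby Fréchet subgradients $p$ of the sum satisfy $|p_1|\ge\frac12$ where $s\ne s_0$, and $|p_2|=1$ where $s=s_0$. So $0$ is not a limiting subgradient. For this convex difference the limiting sum rule is inexact on $(-K)\times\mathbb R$.

**Example 3. Hypersurfaces do occur.** For $f_a(x)=x_1+|x_1+a_1|-|x_1|$ the inexact shifts form the hyperplane $a_1=0$. For $a_1<0$ there are true local minima at $x_1=-a_1$. As $a\to0$ they approach points which are not critical for $f_0$. So one cannot reach an inexact shift by passing to the limit.

**Example 4. Noisy data.** Let $f(x)=\sum_ih(S_i(x)-y_i)$, with $C^1$ functions $S_i$ and a semiregular loss such as $h(t)=\min\{|t|,1\}$. Here the observations $y_i$ are the shifts. If they have a joint density, Theorem 2 shows that almost surely the formal rule computes $\partial f(x)$ for all $x$. No artificial perturbation is needed.

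**Example 5. Automatic differentiation.** Consider the training loss of a finite network with semiregular operations, as a function of its parameters. Add a fixed, arbitrarily small offset to the argument of each non-smooth operation, separately for each sample. If the offsets are drawn from a joint density, then almost surely backpropagation returns a Clarke subgradient of this loss at every parameter value. This holds whichever elements of $\partial h_i$ are used at the kinks.

## 8 Application: Convex differences

Let $f_1$ be lower $C^2$, let $f_2$ be upper $C^2$, and put $f_a=f_1+f_2(\cdot+a)$. The model proposed in [17, Remark 9] is

$$\phi_\mu(y,x)=f_1(y)+\mu\|y-x\|^2+f_2(x+a)+f_2^0(x+a,y-x),$$

where $f_2^0$ is the Clarke directional derivative. The property left open there is $\partial_1\phi_\mu(x,x)\subset\partial f_a(x)$. Since $f_1$ and $-f_2$ are Clarke regular [18, Theorem 10.31], Corollary 2 establishes it at all $x$, for every $a$ outside countably many Lipschitz hypersurfaces.

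A stopping test can only compare subgradients taken at nearby points, so a quantitative version is useful. Let $\partial^rf(x)=\operatorname{conv}\bigcup_{\|y-x\|\le r}\partial f(y)$ be the Goldstein subdifferential.

**Proposition 2.** *Let $h,g:\mathbb R^n\to\mathbb R$ be convex with Lipschitz constant $G$. Put $f_a=h(\cdot+a)-g$, where $a$ is Gaussian with covariance $\nu^2I$. Let $0<8\delta\le r\le R$ and $0<\epsilon\le G$. With probability at least*

$$1-192\left(\frac{153\,RG}{r\epsilon}\right)^n\frac{G^2\delta}{\epsilon^2\nu}$$

*the following holds. Whenever $\|x\|\le R$, $\|y-x\|\le\delta$, $\|z-x\|\le\delta$, $p\in\partial h(y+a)$ and $p'\in\partial g(z)$, we have $\operatorname{dist}(p-p',\partial^rf_a(x))\le\epsilon$.*

Proof: i) Fix a ball $U$ and a unit vector $d$. Write $\Lambda(a)=\Lambda(f_a,U,d)$ and $s=24G\delta/\epsilon$. Convexity of $h$ gives $\Lambda(a+sd)\ge\Lambda(a)$. We have $|\Lambda|\le2G$, and the laws of $a$ and $a+sd$ are at total variation distance at most $s/(2\nu)$. So the expectation of $\Lambda(a+sd)-\Lambda(a)$ is at most $2Gs/\nu$. By Markov's inequality,

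$$\Lambda(a+sd)\le\Lambda(a)+\epsilon/4\tag{12}$$

fails with probability at most $192G^2\delta/(\epsilon^2\nu)$.

Let $U$ run over the open balls of radius $r/2$ centred at an $r/4$-net of $\{\|x\|\le R\}$. Let $d$ run over an $\epsilon/(8G)$-net of the unit sphere. Such nets exist with at most $(9R/r)^n$ and $(17G/\epsilon)^n$ points. Hence (12) holds for all these pairs with the stated probability.

ii) Assume this event. Given $x,y,z,p,p'$, choose $U$ with centre within $r/4$ of $x$. Let $\|w-z\|<\delta$, so that $w\in U$ and $\|w-y\|\le3\delta$. For almost all such $w$, convexity and the Lipschitz bound give

$$p^\top d\le\frac{h(y+a+sd)-h(y+a)}s\le\frac{h(w+a+sd)-h(w+a)}s+\frac{6G\delta}s\le\nabla h(w+a+sd)^\top d+\frac\epsilon4 .$$

By Lemma 1(a), the essential infimum of $\nabla g(w)^\top d$ over these $w$ is at most $p'^\top d$. For $d$ in the net we obtain

$$(p-p')^\top d\le\Lambda(a+sd)+\epsilon/4\le\Lambda(a)+\epsilon/2\le\sigma(\partial^rf_a(x),d)+\epsilon/2 .$$

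The first and last expressions are $2G$-Lipschitz in $d$. Therefore $(p-p')^\top d\le\sigma(\partial^rf_a(x),d)+\epsilon$ for all unit vectors $d$, which is the claim. □

The tolerance $\delta$ required by this bound is exponentially small in $n$, so the number of digits grows linearly.

## 9 Application: Secant oracle

Downshifted tangents provide cutting planes for lower $C^1$ functions [17], and with a modification for upper $C^1$ functions [5]. We now allow both kinds to be combined and nested freely.

In this section $h_0$ is the identity, $h_1,\dots,h_N$ are real valued lower $C^1$ functions, and $f=f_b$ is real valued. Signs are absorbed by the $S_i$. A lower $C^1$ function $h$ is Clarke regular and has the following property, see [4] and [17, Lemma 8]. For every $\epsilon>0$, each point has a neighbourhood on which

$$p^\top(v'-v)\le h(v')-h(v)+\epsilon\|v'-v\|\qquad\text{for all }v,v'\text{ and }p\in\partial h(v).\tag{13}$$

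Let $x$ be the serious iterate and $y$ a trial step, and put $v=v(x,b)$, $v'=v(y,b)$. For $i\ge1$ choose $p_i\in\partial h_i(v_i)$ and $p_i'\in\partial h_i(v_i')$. Let $M_i$ be a point of the segment $[p_i,p_i']$ which minimizes

$$|h_i(v_i')-h_i(v_i)-\langle M_i,v_i'-v_i\rangle|.\tag{14}$$

With $M_0=I$, compute $J=J(v,M)$ by (4). Put $g(x,y)=J$ if $y=x$, and otherwise

$$g(x,y)=J+\frac{f(y)-f(x)-\langle J,y-x\rangle}{\|y-x\|^2}\,(y-x).$$

For a fixed $c>0$, the cutting plane is

$$m_{y,x}(z)=f(x)-c\|y-x\|^2+g(x,y)^\top(z-x).$$

Propagating secant slopes is an idea from interval analysis [15], and the final correction is that of the discrete gradient in [10]. By construction $f(y)=m_{y,x}(y)+c\|y-x\|^2$, which is the strong oracle estimate $(\widetilde C_2)$ of [17]. Axiom $(C_1)$ of [17] asks for $g(x,x)\in\partial f(x)$, and this holds for exact shifts.

**Lemma 4.** *The slopes $g(x,y)$ are bounded on bounded sets, and $\operatorname{dist}(g(x,y),\mathcal Df_b(\bar x))\to0$ as $x,y\to\bar x$.*

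Proof: Boundedness follows from the Lipschitz property of $f$ and the $h_i$. For $x,y$ near $\bar x$, applying (13) twice gives

$$p_i^\top(v_i'-v_i)-\epsilon\|v_i'-v_i\|\le h_i(v_i')-h_i(v_i)\le p_i'^\top(v_i'-v_i)+\epsilon\|v_i'-v_i\| .$$

So the minimum of (14) is at most $\epsilon\|v_i'-v_i\|$. Since the $S_i$ are $C^1$, induction over (3) and (4) gives $f(y)-f(x)=\langle J,y-x\rangle+{\rm o}(\|y-x\|)$ as $x,y\to\bar x$. Hence $g(x,y)-J\to0$.

Every accumulation point of $M_i$ lies in $\partial h_i(v_i(\bar x,b))$, because $\partial h_i$ has closed graph and convex values. So every accumulation point of $J$ lies in $\mathcal Df_b(\bar x)$. □

We use these planes in a bundle method with aggregation [14]. The proximity control parameter stays fixed.

**Algorithm 1.** Bundle method with the secant oracle.

**Parameters:** $\gamma,c,\tau>0$ with $\theta:=1-\gamma-c/\tau>0$, and a starting point $x=x^1$.

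1. **Initialize inner loop.** Put $\phi=m_{x,x}$.
2. **Trial step.** Let $y$ minimize $\phi+\frac\tau2\|\cdot-x\|^2$, and put $\pi=f(x)-\phi(y)$. Stop if $\pi=0$.
3. **Acceptance test.** If $f(x)-f(y)\ge\gamma\pi$, replace $x$ by $y$ (serious step) and go to step 1.
4. **Update working model.** Otherwise (null step) form the aggregate plane $m^*(z)=\phi(y)+\tau(x-y)^\top(z-y)$. Let the new $\phi$ be the maximum of $m^*$, $m_{y,x}$ and any selection of the planes of the old $\phi$. Go to step 2.

**Theorem 4.** *Let $f=f_b$ be as above, and suppose $\{x:f(x)\le f(x^1)\}$ is bounded. Let $\bar x$ be the last serious iterate if there are finitely many, and any accumulation point of the serious iterates otherwise. Then $0\in\mathcal Df_b(\bar x)$. Consequently $0\in\partial f(\bar x)$ whenever $b$ lies outside a countable union of Lipschitz hypersurfaces which depends only on the scheme.*

Proof: i) By optimality of $y$, the aggregate plane is a convex combination of planes of $\phi$. By induction it is a convex combination of cutting planes $m_{y_l,x}$. Thus $m^*(z)=f(x)-e+g^{*\top}(z-x)$, where

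$$g^*=\sum_l\lambda_l\,g(x,y_l)=\tau(x-y),\qquad e=c\sum_l\lambda_l\|y_l-x\|^2 .$$

We have $\pi=e+\tau\|y-x\|^2$. The optimal value in step 2 is $f(x)-\delta$, with $\delta=e+\|g^*\|^2/(2\tau)\le\pi$. Moreover,

$$m^*(z)+\tfrac\tau2\|z-x\|^2=f(x)-\delta+\tfrac\tau2\|z-y\|^2.\tag{15}$$

By (15), $\delta$ does not increase during an inner loop. It starts at $\|g(x,x)\|^2/(2\tau)$. As the serious iterates are bounded, so are the trial steps. Hence all slopes are bounded by some $G>0$, and $\delta\le G^2/(2\tau)$.

ii) Suppose that $x\to\bar x$ and $\delta\to0$ along a sequence of iterations. We claim that $0\in\mathcal Df_b(\bar x)$. Given $\eta>0$, Lemma 4 provides $r>0$ such that $g(x,y_l)$ is within $\eta$ of $\mathcal Df_b(\bar x)$ whenever $\|x-\bar x\|\le r$ and $\|y_l-x\|\le r$. The planes with $\|y_l-x\|>r$ have total weight at most $e/(cr^2)$, which tends to $0$. Since $\mathcal Df_b(\bar x)$ is convex and $g^*\to0$, we get $\operatorname{dist}(0,\mathcal Df_b(\bar x))\le\eta$. This proves the claim. The same argument covers termination with $\pi=0$.

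iii) At a null step,

$$m_{y,x}(y)=f(y)-c\|y-x\|^2>f(x)-\gamma\pi-\tfrac c\tau\pi=m^*(y)+\theta\pi .$$

For $t\in[0,1]$ the new model is at least $(1-t)m^*+t\,m_{y,x}$. At $z$ it is therefore at least $m^*(z)+t\theta\delta-2Gt\|z-y\|$. Adding the proximity term and minimizing, we find from (15) that the next value $\delta^+$ satisfies

$$\delta^+\le\delta-t\theta\delta+2G^2t^2/\tau .$$

The choice $t=\theta\tau\delta/(4G^2)\le1$ gives $\delta^+\le\delta-\theta^2\tau\delta^2/(8G^2)$. So $\delta\to0$ in an infinite inner loop, and ii) applies.

iv) If there are infinitely many serious steps, their values of $\pi$ are summable, because $f$ is bounded below. So $\delta\to0$ along the serious steps, and ii) applies to every accumulation point. The last statement follows from Theorem 2. □

## 10 Conclusion

For finite compositions of locally Lipschitz maps, the chain rules for the Clarke Jacobian and for the limiting subdifferential are equalities at all points once the operations are shifted generically. For Clarke's rule and semiregular operations a random shift with a density suffices, and for definable schemes it suffices for both rules. In these cases formal criticality is true criticality of the shifted function. This supplies the sum rule missing in [17] for almost every shift, and leads to a convergent bundle method for nested lower and upper $C^1$ functions.
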